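# Price cycles in place of price lotteries for ride sharing

Claude

*Autonomous unpublished manuscript*

## Abstract

When revenue curves are not concave, the optimal way to price a ride-sharing network may use lotteries, so identical requests made at the same moment are quoted different prices. A platform that must post one price per route and time step can vary its prices over time instead, but its drivers then have to wait for the busy steps. We determine how much revenue this costs in the discrete-time model of Chen, Shen, Tang and Zuo, with non-atomic drivers, time-invariant demand, and passengers who do not wait.

With $n$ regions and arbitrary travel costs, constant prices and flows keep exactly a $1/(n+1)$ fraction of the randomized optimum in the worst case. Cycles of period two keep one half on every network. If every trip lasts at least $L$ steps, the worst-case fraction kept by the best deterministic scheme lies between $1-1/\sqrt{2L}$ and $1-1/(\sqrt{2L}+2)$. An explicit price cycle attains the lower bound on every network. The upper bound holds for all schemes, even with at most two regions and no costs. Finally, for piecewise quadratic revenue curves, it is undecidable whether deterministic prices can reach a given revenue, even on one fixed network with twelve regions.

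## 1 Introduction

A ride-sharing platform uses prices both to collect revenue and to move drivers around a city. Chen, Shen, Tang and Zuo [5] solved this joint problem for arbitrary demand. They iron the revenue curve of each route, which makes the problem convex. They then show that in a static environment it suffices to use a *stable* scheme, one that does the same thing in every time step.

Both conclusions rely on randomized prices. A point on an ironed curve is implemented by quoting a high price to some passengers and a low price to others, for the same trip at the same time. A platform that publishes its prices, or promises to treat equal requests equally, cannot do this.

The natural substitute is a *price cycle*: charge everyone the high price in some steps and the low price in the others. Unlike a lottery, a cycle makes the flow of vehicles uneven. Drivers must gather at the origin before a cheap step, and they arrive together at a destination whose own routes may need a steady supply. With a finite fleet, this waiting costs revenue. In this paper, we ask how much of the value of ironing survives when time has to take the place of randomness.

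### 1.1 Our contribution

We work in the static environment of [5]. Let $\mathrm{RAND}$ be the optimal long-run revenue with lotteries, and let $\mathrm{DET}$ be the optimum with one posted price per route and step.

Our main result is a square-root law with a sharp constant. Let $\rho(L)$ be the infimum of $\mathrm{DET}/\mathrm{RAND}$ over instances whose trips all last at least $L$ steps. Then
$$\frac{1}{\sqrt{2L}+2}\;\le\;1-\rho(L)\;\le\;\frac{1}{\lfloor\sqrt{2L}\rfloor+1},$$
and $\rho(1)=1/2$, $\rho(2)=2/3$ (Theorems 3.1 and 4.2). The guarantee does not depend on the number of regions or on the shape of demand. For $L\ge3$ we do not determine $\rho(L)$ exactly, but the two bounds differ by $O(1/L)$.

We also show that stable schemes lose their optimality badly once lotteries are forbidden. On $n$ regions with arbitrary travel costs, their worst-case ratio is exactly $1/(n+1)$. More generally, the worst-case ratio of schemes with period $k$ tends to
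$$\frac{1}{1+k^{-1}+\dots+k^{-n}}$$
as $L$ grows (Theorem 4.1). Period two always keeps half of $\mathrm{RAND}$. It can therefore beat every stable scheme by a factor approaching $(n+1)/2$, although demand never changes.

Lastly, exact optimization is impossible in general. While $\mathrm{RAND}$ is the value of a convex program, the question whether $\mathrm{DET}\ge r$ is undecidable for piecewise quadratic revenue curves. Some instances have no periodic optimal scheme (Theorem 5.1).

### 1.2 Related work

Ironing is due to Myerson [12]. Wilson [14] and Bulow and Roberts [4] explain its role for a monopolist with limited capacity. In a single market, giving it up is known to cost a factor of at most two; see Dütting, Fischer and Klimm [6] for a sharp version with finitely many buyers.

The closest guarantee to ours is by Elmachtoub and Shi [7, Theorem 5]. For one pool of $C$ reusable units with irregular demand, they show that deterministic static prices keep $C/(2C-1)$ of the ironed benchmark, and that the limit $1/2$ is tight. This agrees with the case $n=k=1$ of Theorem 4.1. We show that the constant does not survive in a network with travel costs, and that cycles restore it and then exceed it.

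For vehicle-sharing networks, Banerjee, Freund and Lykouris [2] and Elmachtoub and Shi [8] prove guarantees for static prices under concave objectives. Their losses come from random arrivals, whereas ours come from non-concavity and persist for a continuum of drivers. Zhao, Chen, Zhang and Zhou [16] also require one price per route and time slot, and prove that their finite-horizon problem is NP-hard. The price cycles studied by Yu, Ma and Wierman [15] have a different cause, namely strategic drivers.

Several of our tools are standard.

- The dual variables of Section 3.1 are those of [5], and the bound on the number of routes needing a lottery is an argument of Shapley–Folkman type [1].
- Replacing a mixture by switching in time is familiar from mixed-integer control [13]. Here the switching speed is limited and the buffers must come out of the fleet.
- The half-period wait under a random offset is folklore in timetabling, and Section 4.2 uses a drift argument of the kind common in queueing theory.
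- Section 5 uses Hooper's theorem [10] and the encoding of tapes by real numbers [11, 3]. Our part is to enforce this encoding through revenue curves alone.

## 2 Model

**Requests.** The city is a strongly connected digraph $G=(V,E)$ with $n$ regions; loops are allowed. Edge $e$ has an integer travel time $\Delta_e\ge1$ and a cost $c_e\ge0$ per driver sent, occupied or empty. In every step, a mass $D_e(p)$ of the requests on $e$ has value at least $p$. Values are bounded, and $D_e(0)\le U$ for some $U\ge1$. A request that is not served at once disappears.

**Drivers.** Drivers are non-atomic, follow the platform's instructions, and have total mass one. In step $\tau$, a mass $x_\tau(e)\ge0$ departs along $e$, and a mass $I_\tau(v)\ge0$ is left idle at $v$. Thus
$$I_\tau(v)+\sum_{e\in \mathrm{OUT}(v)}x_\tau(e)=I_{\tau-1}(v)+\sum_{e\in \mathrm{IN}(v)}x_{\tau-\Delta_e}(e),\tag{2.1}$$
$$\sum_v I_\tau(v)+\sum_e\sum_{i=0}^{\Delta_e-1}x_{\tau-i}(e)=1.\tag{2.2}$$

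**Design objective.** A *deterministic scheme* chooses such flows and posts one price per edge and step. The platform may reject requests and move empty vehicles. So price $p$ and flow $x$ earn $p\min\{x,D_e(p)\}-c_ex$ on edge $e$.

The revenue of a scheme is the upper limit of its average earnings per step. We let the platform choose the initial state, since any state can be reached from any other in bounded time and at bounded cost. We write $\mathrm{DET}$ for the supremum of the revenue, and $\mathrm{PER}_k$ for the supremum over schemes that repeat every $k$ steps. The stable schemes are those with $k=1$.

### 2.1 Reducing the action space

Given the flow, the platform should post the best price for it. A scheme is therefore described by its flows, and edge $e$ has the *revenue curve*
$$g_e(x)=\max_{p\ge0}\;p\min\{x,D_e(p)\}-c_ex.$$
This function is Lipschitz, and $g_e(0)=0$. Keeping the price and reducing the flow shows that
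$$g_e(\theta x)\ge\theta g_e(x)\qquad(0\le\theta\le1).\tag{2.3}$$

Let $\hat g_e$ be the least concave majorant of $g_e$ on $[0,U]$. Following [5, Sections 3 and 4], the optimal revenue with lotteries is
$$\mathrm{RAND}=\max\Big\{\sum_e\hat g_e(q_e):\ q\ge0\text{ is a circulation},\ \sum_e\Delta_eq_e\le1\Big\}.\tag{2.4}$$
Ratios are always taken over instances with $\mathrm{RAND}>0$.

For a given scheme, a bar denotes a limiting time average. We take these limits along a sequence of horizons on which the revenue is attained and all the averages in question converge. By (2.1) and (2.2),
$$\bar x\text{ is a circulation},\qquad\sum_e\Delta_e\bar x(e)+\sum_v\bar I(v)=1.\tag{2.5}$$
Jensen's inequality then gives $\mathrm{DET}\le\mathrm{RAND}$.

## 3 Problem Analysis

In this section, we convert an optimal randomized scheme into a price cycle.

**Theorem 3.1.** *Suppose that all travel times are at least $L$, and let $k\ge2$ be an integer with $(k-1)^2\le2L$. Then some periodic deterministic scheme earns at least $(1-1/k)\,\mathrm{RAND}$. Its period can be taken to be $k$ if $G$ has no loops or if $(k-1)^2\le L$.*

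In particular, $\mathrm{PER}_2\ge\mathrm{RAND}/2$ in every instance. The proof uses three lemmas. They split the revenue into non-negative parts, choose a cycle for each edge, and fit the cycles together.

### 3.1 Splitting the revenue

**Lemma 3.2 (Decomposition).** *There are an optimal solution $q$ of (2.4), numbers $\lambda\ge0$ and $\mu_v$, and flows $0\le l_e\le q_e\le u_e\le U$ with the following properties. For $e=(s,t)$, put*
$$h_e(x)=g_e(x)-(\lambda\Delta_e+\mu_s-\mu_t)x,\qquad a_e=\max_{[0,U]}h_e\ge0.$$

1. *$\mathrm{RAND}=\lambda+\sum_ea_e$, and $h_e(l_e)=h_e(u_e)=a_e$.*
2. *Any flows with time average $\theta q$ have average earnings $\theta\lambda+\sum_e\overline{h_e(x(e))}$.*
3. *At most $n$ edges have $l_e<q_e<u_e$, and all others have $l_e=q_e=u_e$.*

*Proof.* Program (2.4) has linear constraints and a concave Lipschitz objective. It therefore has Lagrange multipliers, $\lambda\ge0$ for the fleet constraint and $\mu$ for flow balance. Let $\hat h_e$ be the least concave majorant of $h_e$. Then $\mathrm{RAND}=\lambda+\sum_e\max\hat h_e$. A feasible $q$ is optimal exactly when every $q_e$ maximizes $\hat h_e$ and $\lambda\sum_e\Delta_eq_e=\lambda$.

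The maximum of $\hat h_e$ is $a_e$. It is attained exactly on $[l_e,u_e]$, where $l_e$ and $u_e$ are the smallest and largest maximizers of $h_e$. This gives part 1. Part 2 holds because the $\mu$ terms cancel on a circulation and $\lambda\sum_e\Delta_eq_e=\lambda$.

The optimal solutions form a polytope; take $q$ to be a vertex. Apart from the bounds $l_e\le q_e\le u_e$, the constraints have rank at most $n$, namely $n-1$ for flow balance and one for the fleet. So at most $n$ coordinates of $q$ lie strictly between their bounds. Every other $q_e$ maximizes $h_e$, and for these edges we reset $l_e=u_e=q_e$. ∎

The function $h_e$ inherits (2.3). Since $h_e(u_e)\ge0$, it follows that $h_e\ge0$ on $[0,u_e]$.

### 3.2 Replacing a lottery by a cycle

A *pattern* of length $k$ is a list of $k$ non-negative flows, to be repeated forever on one edge.

**Lemma 3.3 (Patterns).** *For every edge $e$, every $\theta\in[0,1]$ and every $k\ge1$, there is a pattern of length $k$ and mean $\theta q_e$ on which the average of $h_e$ is at least*
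$$\theta a_e\ \text{ if }\theta q_e<l_e,\qquad a_e\ \text{ if }\theta q_e=l_e,\qquad(1-1/k)\,a_e\ \text{ if }\theta q_e>l_e.$$

*Proof.* If $\theta q_e\le l_e$, use the constant pattern. The case of equality is immediate. Otherwise, (2.3) gives $h_e(\theta q_e)\ge(\theta q_e/l_e)\,a_e\ge\theta a_e$.

If $\theta q_e>l_e$, start with all $k$ entries at $l_e$. Raise them to $u_e$ one after another, and stop as soon as the mean reaches $\theta q_e$. At most one entry ends strictly between $l_e$ and $u_e$. There $h_e\ge0$, and at all other entries $h_e=a_e$. ∎

### 3.3 Staggering the cycles

The patterns balance at each region on average, but not in each step. The next lemma bounds the number of drivers needed to absorb the difference.

**Lemma 3.4 (Staggering).** *Let $y\ge0$ be a circulation, and give each edge $e$ a pattern of length $k$ and mean $y_e$.*

1. *After suitable cyclic shifts, the patterns on the non-loop edges can be run by at most $\sum_ey_e\big(\Delta_e+\frac{k-1}2\big)$ drivers, where the sum is over those edges.*
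2. *The pattern on a loop $e$ can be run by a separate group of $y_e\,k\lceil\Delta_e/k\rceil\le y_e(\Delta_e+k-1)$ drivers.*

*Proof.* For part 2, let each driver of the group depart once every $k\lceil\Delta_e/k\rceil$ steps, always in the same position of the pattern.

For part 1, delete the loops; $y$ remains a circulation. Call a pair $(e,i)$ with $1\le i\le k$ a *slot*, and let $x(e,i)$ be its flow. Given shifts $s_e$, slot $(e,i)$ departs in the steps congruent to $i+s_e$ modulo $k$.

The slots entering a region $v$ have the same total flow $Y_v$ as those leaving it. Suppose $Y_v>0$, and consider an entering slot $(e,i)$ and a leaving slot $(f,j)$. In each period, let a mass
$$x(e,i)\,x(f,j)/Y_v$$
of the drivers arriving from $(e,i)$ take the next departure of $(f,j)$, which may be in the step of their arrival. This rule assigns every arriving driver and fills every departing slot exactly. These drivers wait
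$$(j+s_f-i-s_e-\Delta_e)\bmod k$$
steps.

Now choose the shifts independently and uniformly modulo $k$. There are no loops, so $e\ne f$, and the wait is uniform on $\{0,\dots,k-1\}$. The assigned masses do not depend on the shifts. Hence, for some choice of shifts, the mean wait per trip is at most $(k-1)/2$.

The number of drivers in use is constant over time. It equals the total travel and waiting time per period divided by $k$, which gives the bound. ∎

*Proof of Theorem 3.1.* Put $\theta=1-1/k$ and use the patterns of Lemma 3.3. They have length $k$, except that a loop with $\Delta_e<(k-1)^2$ gets length $\max\{k,\Delta_e\}$. On every edge, $h_e$ averages at least $\theta a_e$. By Lemma 3.2, the revenue is at least $\theta\,\mathrm{RAND}$.

It remains to check that Lemma 3.4 charges at most $q_e\Delta_e$ drivers to each edge. We use that $\theta(\Delta+w)\le\Delta$ if and only if $(k-1)w\le\Delta$.

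- A non-loop edge has $w=(k-1)/2$, and $(k-1)^2/2\le L\le\Delta_e$.
- A loop with $\Delta_e\ge(k-1)^2$ has $w\le k-1$.
- Any other loop needs $\theta q_e\max\{k,\Delta_e\}$ drivers, by part 2 applied with its own pattern length. This is at most $q_e\Delta_e$, because $(k-1)^2\le2\Delta_e$ and $\Delta_e\ge1$ imply $\theta k=k-1\le\Delta_e$.

The total is at most $\sum_eq_e\Delta_e\le1$, and the remaining drivers stay idle. The third case does not occur if $G$ has no loops or if $(k-1)^2\le L$. ∎

## 4 Worst-Case Ratios in the Static Environment

In this section, we show how little the construction can be improved. All our examples use one kind of edge.

A *two-type edge* has a cost $c$ and parameters $(a,b,l)$, where $0<l<1$ and $a/l\ge b\ge0$. It receives requests of total mass $U$ per step. A mass $l$ of them has value $c+a/l$, and the rest have value $c+b$. For $0\le x\le U$, its revenue curve satisfies
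$$g(x)=\max\big\{(c+a/l)\min\{x,l\}-cx,\ bx\big\}\le\max\big\{a\min\{1,x/l\},\ bx\big\}.\tag{4.1}$$
If $c\ge a/l$, then $g(x)=bx$ for $2l\le x\le U$. Mixing the flows $l$ and $U$ gives
$$\hat g(q)\ge a(1-q/U)+b(q-l)\qquad(l\le q\le1).\tag{4.2}$$
The right side tends to $a+bq$ as $l\to0$ and $U\to\infty$.

### 4.1 Stable and periodic schemes

**Theorem 4.1.** *Let $n,k,L\ge1$ be integers and put $H=1+k^{-1}+\dots+k^{-n}$. Over instances with $n$ regions, arbitrary costs, and travel times at least $L$,*
$$\frac{L}{L+k-1}\cdot\frac1H\;\le\;\inf\frac{\mathrm{PER}_k}{\mathrm{RAND}}\;\le\;\frac1H.$$
*In particular, the worst-case ratio of stable deterministic schemes is exactly $1/(n+1)$.*

*Proof.* We start with the lower bound. Let $e_1,\dots,e_d$, with $d\le n$, be the edges having $l_e<q_e<u_e$ in Lemma 3.2. Order them so that $\theta_i=l_{e_i}/q_{e_i}$ is non-decreasing, and put $W_i=a_{e_i}$. Let $\theta_{d+1}=1$, and let $W_{d+1}$ be $\lambda$ plus the sum of $a_e$ over all other edges. The partial sums $S_i=W_1+\dots+W_i$ satisfy $S_0=0$ and $S_{d+1}=\mathrm{RAND}$.

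The patterns of Lemma 3.3 for $\theta=\theta_i$ earn at least
$$W_i+(1-1/k)S_{i-1}=S_i-S_{i-1}/k.$$
By Lemma 3.4, they need at most $\sum_eq_e(\Delta_e+k-1)\le1/\gamma$ drivers, where $\gamma=L/(L+k-1)$. Multiply all flows by $\gamma$. The result is feasible, and (2.3) gives
$$S_i\le\mathrm{PER}_k/\gamma+S_{i-1}/k\qquad(1\le i\le d+1).$$
By induction, $\mathrm{RAND}\le H\cdot\mathrm{PER}_k/\gamma$.

For the upper bound, take a directed cycle of $n$ edges, each with travel time $L$. Let $q=1/(nL)$, let $\varepsilon\le1/2$ be small, and put
$$a_i=k^{1-i},\qquad l_i=\varepsilon^{2(n+1-i)}q\qquad(1\le i\le n+1).$$
Edge $i\le n$ is a two-type edge with parameters $(a_i,b,l_i)$ and cost $a_i/l_i$, where $b=La_{n+1}$. Sending $q$ around the cycle and using (4.2) gives $\mathrm{RAND}\ge H-o(1)$ as $\varepsilon\to0$ and $U\to\infty$.

A scheme with period $k$ has the same mean flow $y\le q$ on all edges. Write its revenue as $r_1+\dots+r_{n+1}$. Here $r_i$ is the average of $g_i(x)-bx$ on edge $i\le n$, and $r_{n+1}=nby=a_{n+1}y/l_{n+1}$. By (4.1) and Jensen's inequality,
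$$r_i\le a_i\min\{1,y/l_i\}\qquad(1\le i\le n+1).$$
If $i\le n$ and $y\ge2l_i$, then edge $i$ carries at least $2l_i$ in some step of each period. That step contributes nothing to $r_i$, so $r_i\le(1-1/k)a_i$.

Let $i$ be the least index with $y\le l_i/\varepsilon$. Then $y\ge2l_j$ for $j<i$, and $y/l_j\le\varepsilon$ for $j>i$. The revenue is therefore at most
$$(1-1/k)\sum_{j<i}a_j+a_i+n\varepsilon=1+n\varepsilon.\qquad∎$$

Letting $n\to\infty$ shows that the ratio $1-1/k$ of Theorem 3.1 cannot be improved by schemes of period $k$.

Costs are essential for the ratio $1/(n+1)$. Without them, $g_e$ is non-decreasing, so $g_e(x)\le(1+x/q)\,g_e(q)$ for all $x$ and all $q>0$. This gives the familiar bound $\hat g_e\le2g_e$.

### 4.2 Arbitrary schemes

Longer periods sacrifice fewer steps but keep more drivers waiting. The next theorem shows that no scheme, periodic or not, escapes this trade-off.

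**Theorem 4.2.** *Let $L\ge1$ be an integer, and let $\beta>1$ solve $\beta(\beta-1)=2L$. Then*
$$1-\frac1{\lfloor\sqrt{2L}\rfloor+1}\;\le\;\rho(L)\;\le\;\min\Big\{\frac L{L+1},\frac\beta{\beta+1}\Big\}\;\le\;1-\frac1{\sqrt{2L}+2}.$$
*The upper bound holds already for instances with at most two regions and zero costs. In particular, $\rho(1)=1/2$ and $\rho(2)=2/3$.*

*Proof.* The first inequality is Theorem 3.1 with $k=\lfloor\sqrt{2L}\rfloor+1$. The last follows from $(\beta-1)^2\le2L$.

*One region.* Take a single two-type loop with travel time $L$, cost zero, and $a=b=L$. No step has flow above one, so $\mathrm{DET}\le L$ by (4.1). The flow $1/L$ in (4.2) gives $\mathrm{RAND}\ge L+1-o(1)$. Hence $\rho(L)\le L/(L+1)$.

For $L\le3$ we have $L\le\beta$, and we are done. Assume from now on that $L\ge4$, so that $2\beta=1+\sqrt{1+8L}\le2L-1$.

*Two regions.* Take edges $e=(s,t)$ and $f=(t,s)$ with travel time $L$ and cost zero, and put $q=1/(2L)$. Edge $e$ is a two-type edge with $a=\beta^2$ and $b=2\beta/q$. Edge $f$ receives a mass $q$ of requests per step, all of value $(2L-1)/q$. Thus $e$ rewards rare large departures, while $f$ rewards a steady flow. By (4.2),
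$$\mathrm{RAND}\ge\beta^2+2\beta+2L-1-o(1)=(2\beta-1)(\beta+1)-o(1).$$

Consider any deterministic scheme, and measure drivers in units of $q$:
$$X_\tau=x_\tau(e)/q,\qquad Z_\tau=x_\tau(f)/q,\qquad J_\tau(v)=I_\tau(v)/q,\qquad\eta_\tau=(Z_\tau-1)^+.$$
Define $\psi(X)=X^2$ for $0\le X\le\beta$, and $\psi(X)=2\beta X-\beta^2$ for $X\ge\beta$. Then $\max\{\beta^2,2\beta X\}\le\beta^2+\psi(X)$. By (4.1), the revenue is at most
$$\beta^2+\overline{\psi(X)}+(2L-1)(\bar Z-\bar\eta).\tag{4.3}$$

For $J,X,Z\ge0$ we have
$$\psi(J)+\psi(X)\le\psi(J+X),\qquad\psi(J+Z)\le\psi(J)+2J+Z+2\beta(Z-1)^+.$$
The first inequality holds because $\psi$ is convex and $\psi(0)=0$. For the second, integrate $\psi'(x)\le2x$ over $[J,J+\min\{Z,1\}]$, and $\psi'\le2\beta$ over the rest of $[J,J+Z]$.

The balance equations (2.1) read
$$J_\tau(s)+X_\tau=J_{\tau-1}(s)+Z_{\tau-L},\qquad J_{\tau-1}(t)+X_{\tau-L}=J_\tau(t)+Z_\tau.$$
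Apply $\psi$ to each equation. Use the first inequality on the left side and the second on the right side, and average over time. The terms $\psi(J)$ telescope, which leaves
$$\overline{\psi(X)}\le2\bar J(v)+\bar Z+2\beta\bar\eta\qquad(v=s,t).$$
By (2.5), $\bar J(s)+\bar J(t)=2L(1-\bar Z)$. The mean of the two inequalities is therefore
$$\overline{\psi(X)}\le2L-(2L-1)\bar Z+2\beta\bar\eta.$$
Substituting this into (4.3) and using $2\beta\le2L-1$ gives
$$\mathrm{DET}\le\beta^2+2L=(2\beta-1)\beta.$$
Hence $\rho(L)\le\beta/(\beta+1)$. ∎

In [5], demand is truncated at the fleet size, which corresponds to $U=1$. Our guarantees cover this case. In the examples, taking $U=1$ multiplies the limiting lower bound on $\mathrm{RAND}$ by at least $1-q\ge1-1/L$, and leaves the deterministic bounds unchanged. So the formula $\rho(L)=1-1/\sqrt{2L}+O(1/L)$, and the limit $1/H$ as $L\to\infty$, also hold under truncation. Our exact values for a fixed $L$ use demand larger than the fleet.

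### 4.3 Economic interpretation

The term $a_e$ is the surplus of a route after its drivers have been charged their opportunity cost. A lottery collects this surplus in every step, while a cycle of length $k$ may forfeit it once per period. The forfeit acts as a fixed ordering cost, of relative size $1/k$.

Waiting drivers act as inventory, and a wait of $(k-1)/2$ steps per trip ties up about $k/(2L)$ of the fleet. The two losses balance at $k\approx\sqrt{2L}$, as in the economic order quantity [9].

### 4.4 Insights for applications

*1. Frequent price updates substitute for lotteries.* Suppose that prices can change fifty times during the shortest trip. Then posted prices keep at least $90.9\%$ of the randomized optimum in a city of any size, and no scheme can guarantee $91.4\%$.

*2. The cycles are simple.* Each edge uses at most three flow levels, and hence at most three prices. With finitely many rational passenger values and rational data, Lemma 3.2 requires only linear programming. The total wait in Lemma 3.4 is a sum of terms that each involve two shifts, so good shifts can be fixed one at a time by conditional expectations. The scheme is thus computable in time polynomial in the input size and $k$.

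## 5 Undecidability of optimality

In this section, we show that the convex program (2.4) has no exact algorithmic counterpart for deterministic prices.

**Theorem 5.1.** *There is a fixed graph with twelve regions, unit travel times and zero costs on which the following problem is undecidable. The input is a rational number $r$ and revenue curves $g_e$ that are piecewise quadratic, with rational coefficients and breakpoints. The question is whether $\mathrm{DET}\ge r$. Moreover, for some such curves $\mathrm{DET}$ is attained, but by no periodic scheme.*

A Turing machine is *immortal* if it runs forever from some state and some tape, where the tape may contain infinitely many non-blank symbols. Hooper [10] proved that immortality is undecidable. We first express immortality by linear tests on a real sequence, and then enforce the tests through revenue curves.

### 5.1 From machines to linear tests

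**Lemma 5.2 (Linear tests).** *From a Turing machine one can compute sets $S_\nu,S_\xi,S_\zeta\subset[1,\infty)$, sets $C_1,\dots,C_5$, and linear forms $F_1,\dots,F_5$ in six arguments, with the following properties.*

1. *The machine is immortal if and only if there is an infinite sequence $\mathbf z_\tau=(\nu_\tau,\xi_\tau,\zeta_\tau)\in S_\nu\times S_\xi\times S_\zeta$ with*
$$F_i(\mathbf z_{\tau-1},\mathbf z_\tau)\in C_i\qquad(1\le i\le5,\ \tau\ge1).\tag{5.1}$$
2. *Each set is a non-empty finite union of points and compact intervals with rational endpoints.*
3. *The coefficients are non-negative integers. The positions of the non-zero coefficients do not depend on the machine, and each argument occurs in some form.*

*Proof.* Keep the scanned symbol in the finite control, and view the tape on its two sides as two stacks. A *move* consists of a non-halting pair of state and scanned symbol, together with the symbol that will be scanned next. Each move pushes a known symbol on one stack and pops a known symbol from the other. One move *may follow* another if it starts with the state and scanned symbol that the other produces.

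Number the moves $1,\dots,M$. By adding states that lead to halting, we may assume that some move may follow some move.

Let the alphabet be $\{0,\dots,B/2-1\}$, where $B\ge2$ is even, and put
$$\pi_\sigma(\xi)=1+(2\sigma+2-\xi)/B.$$
These maps are injective and send $[1,2]$ onto pairwise disjoint subintervals of $[1,2]$. Take $S_\nu=\{1,\dots,M\}$ and $S_\xi=S_\zeta=[1,2]$. We impose the following conditions.

- Move $\nu_\tau$ may follow move $\nu_{\tau-1}$.
- If $\nu_{\tau-1}$ pushes $\sigma$ on the left stack, then $\xi_\tau=\pi_\sigma(\xi_{\tau-1})$.
- If $\nu_{\tau-1}$ pops $\sigma$ from the left stack, then $\xi_{\tau-1}=\pi_\sigma(\xi_\tau)$.
- The same two conditions hold for $\zeta$ and the right stack.

An infinite run gives such a sequence: encode the stack $\sigma_1\sigma_2\cdots$ by $\lim_j\pi_{\sigma_1}\circ\dots\circ\pi_{\sigma_j}(1)$.

Conversely, take such a sequence and consider the left stack. Let $\sigma_1,\dots,\sigma_j$ be the symbols pushed and not yet popped, latest first. By induction, the current value of $\xi$ lies in $\pi_{\sigma_1}\circ\dots\circ\pi_{\sigma_j}([1,2])$. Indeed, if $j\ge1$, a pop must return $\sigma_1$ because the ranges are disjoint, and injectivity then preserves the claim. The pops made when $j=0$ define the initial stack, which we complete arbitrarily. The right stack is treated in the same way. So the moves form an infinite run.

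It remains to put the five conditions in the form (5.1). For the first, take $F_1=M\nu_{\tau-1}+\nu_\tau$. Its value determines both moves, so we let $C_1$ consist of the values of the allowed pairs. For pushes on the left stack, take
$$F_2=4B\nu_{\tau-1}+\xi_{\tau-1}+B\xi_\tau,\qquad C_2=\bigcup_{\nu=1}^M\,(4B\nu+A_\nu).$$
Here $A_\nu=\{B+2\sigma+2\}$ if move $\nu$ pushes $\sigma$ on that stack, and $A_\nu=[0,3B]$ otherwise. Since $\xi_{\tau-1}+B\xi_\tau$ always lies in $[0,3B]$, the test says exactly that it lies in $A_{\nu_{\tau-1}}$. For pops, exchange the roles of $\xi_{\tau-1}$ and $\xi_\tau$. The last two forms do the same for $\zeta$. ∎

### 5.2 From linear tests to revenue curves

**The network.** There are twelve regions: a hub $o$, two *splitters* $z$ and $z'$ for each variable $z\in\{\nu,\xi,\zeta\}$, and five test regions $1,\dots,5$. The edges are:

- a loop at $o$;
- $(o,z)$ and $(z,z')$ for each variable $z$;
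- $(z,i)$ if $z_\tau$ occurs in $F_i$, and $(z',i)$ if $z_{\tau-1}$ occurs in $F_i$;
- $(i,o)$ for each test region $i$.

This graph is strongly connected and does not depend on the machine. Give an edge $e$ entering a test region the corresponding coefficient as its weight $w_e$. Give the unique edge entering a splitter the total weight of the edges leaving that splitter. All weights are at least one.

Given a sequence $\mathbf z_\tau$, the *intended flow* in step $\tau$ is

- $w_ez_\tau$ on $e=(o,z)$;
- $w_ez_{\tau-1}$ on each edge $e$ leaving $z$;
- $w_ez_{\tau-2}$ on each edge $e$ leaving $z'$;
- $F_i(\mathbf z_{\tau-3},\mathbf z_{\tau-2})$ on $(i,o)$.

These flows are all at least one, and we can compute an integer $m$ that bounds their sum. We use a fleet of size $m$ and send the remaining drivers around the loop. Then (2.1) holds with no idle drivers. Replacing $g_e(x)$ by $g_e(mx)/m$, and $r$ by $r/m$, restores a unit fleet at the end.

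**The curves.** For a non-loop edge $e$, let $\phi_e(x)$ be the sum of those of the following terms that apply:

- $x^2/w_e$ if $e$ enters a splitter;
- $-x^2/w_e$ if $e$ leaves a splitter;
- $-\operatorname{dist}(x/w_e,S_z)$ if $e=(o,z)$;
- $-\operatorname{dist}(x,C_i)$ if $e=(i,o)$.

Compute an integer $\Lambda$ that bounds the absolute values and Lipschitz constants of all $\phi_e$ on $[0,m]$. Put $K=(m+1)\Lambda$ and $\kappa=\Lambda+4m+1$. The loop gets the curve $\kappa x$. Every other edge gets
$$g_e(x)=K+\phi_e(x)+\kappa x\quad(1\le x\le m),\qquad g_e(x)=x\,g_e(1)\quad(0\le x\le1).$$

**Lemma 5.3 (Realizability).** *Each $g_e$ is the revenue curve on $[0,m]$ of a demand function with zero cost. On each non-loop edge, $g_e(x)\le K+\phi_e(x)+\kappa x$ throughout $[0,m]$.*

*Proof.* The function $g_e$ is non-decreasing, since $\kappa\ge\Lambda$ and $g_e(1)>0$. The ratio $g_e(x)/x$ is non-increasing, since $K+\phi_e(x)-x\phi_e'(x)\ge0$ almost everywhere on $[1,m]$. Both properties are clear for the loop.

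Define $D_e(p)=\max\{x\in[0,m]:g_e(x)\ge px\}$. For any $p$, the flow $x'=\min\{x,D_e(p)\}$ satisfies $px'\le g_e(x')\le g_e(x)$. For $x>0$, the price $p=g_e(x)/x$ gives equality. This proves the first claim.

The second claim needs a proof only for $x\le1$, where
$$K+\phi_e(x)+\kappa x-g_e(x)=(1-x)\big(K+\phi_e(1)\big)+\phi_e(x)-\phi_e(1)\ge(1-x)(K-2\Lambda)\ge0.\qquad∎$$

*Proof of Theorem 5.1.* Put $r=(|E|-1)K+\kappa m$. By Lemma 5.3 and conservation of the fleet, the earnings in step $\tau$ are at most
$$r-\kappa\sum_vI_\tau(v)+\sum_{e\ne(o,o)}\phi_e(x_\tau(e)).\tag{5.2}$$
Equality holds if all non-loop flows are at least one.

Let $v$ be a splitter with entering edge $e$. Write $X=x_{\tau-1}(e)$ and $Y=\sum_{f\in\mathrm{OUT}(v)}x_\tau(f)$. Since $w_e=\sum_fw_f$,
$$\frac{X^2}{w_e}-\sum_f\frac{x_\tau(f)^2}{w_f}=\frac{X^2-Y^2}{w_e}-Q_\tau(v),\qquad Q_\tau(v)=\sum_fw_f\Big(\frac{x_\tau(f)}{w_f}-\frac Y{w_e}\Big)^2.\tag{5.3}$$
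By (2.1), $X-Y=I_\tau(v)-I_{\tau-1}(v)$. As $X,Y\le m$ and $w_e\ge1$, this gives
$$(X^2-Y^2)/w_e\le2m\big(I_{\tau-1}(v)+I_\tau(v)\big).$$

Let $P_\tau\ge0$ be the sum of all idle masses, all $Q_\tau(v)$, and all the distances that appear in the $\phi_e$ in step $\tau$. Average (5.2) over time, and use (5.3) and $\kappa\ge4m+1$. We find that every scheme has revenue at most $r-\bar P$.

Suppose that the machine is immortal, and use the intended flows of a solution of (5.1). Then (5.2) holds with equality, no driver is idle, and all distances vanish. Both sides of the identity in (5.3) are zero. So this scheme earns $r$, and $\mathrm{DET}=r$ is attained.

Conversely, suppose that $\mathrm{DET}\ge r$. For every $N$, some scheme has $\bar P<N^{-2}$. It therefore contains $N$ consecutive steps in which the $P_\tau$ sum to less than $1/N$. Shift these windows to start at time zero. Flows and idle masses lie in $[0,m]$, and $P_\tau$ is continuous in them. A diagonal subsequence thus converges to an infinite solution of (2.1) with $P_\tau=0$ for all $\tau$.

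In this solution, put $z_\tau=x_\tau(o,z)/w_{(o,z)}$. No driver is idle and every $Q_\tau(v)$ vanishes, so each splitter divides its arrivals in proportion to the weights. After the first three steps, the non-loop flows are therefore the intended ones. The distances vanish, so $z_\tau\in S_z$ and (5.1) holds. By Lemma 5.2, the machine is immortal. Hooper's theorem now gives undecidability.

For the last claim, suppose that for every immortal machine some periodic scheme earned $r$. Such a scheme has $P_\tau=0$ throughout, so (5.1) would have a periodic solution. For each fixed period, the existence of such a solution can be decided by finitely many linear programs. On the other hand, if the machine is not immortal, compactness shows that some finite initial part of (5.1) is infeasible, and this can be detected in the same way. Running both searches in parallel would decide immortality, a contradiction. ∎
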